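# A short proof of the phase diagram for two-layer ReLU neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scale of initialization decides whether the input weights of a wide neural network move during training. For two-layer ReLU networks, Luo, Xu, Ma and Zhang proved a phase diagram that separates a *linear* regime, where the relative change of these weights vanishes, from a *condensed* regime, where it diverges. We give a short, self-contained proof of their theorems. The main tool is a one-sided Lipschitz inequality for the gradient of a single neuron. Together with the law of large numbers and the classical length estimate for gradient flows, it treats the whole linear regime in one argument. The hypotheses and the convergence rate are unchanged, and the bounds on the parameters no longer contain logarithmic factors.

## 1 Introduction

A wide neural network (NN) can behave like a linear model or learn new features, according to how it is initialized. Consider the two-layer NN

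$$
\frac1\alpha\sum_{k=1}^m a_k\sigma(w_k^\top x),\qquad \sigma(z)=\max\{z,0\},
$$

trained by gradient flow from $a_k^0\sim N(0,\beta_1^2)$ and $w_k^0\sim N(0,\beta_2^2I_d)$. Luo et al. (2021) reduce the three hyperparameters to $\kappa=\beta_1\beta_2/\alpha$ and $\kappa'=\beta_1/\beta_2$, and use the coordinates

$$
\gamma=\lim_{m\to\infty}-\frac{\log\kappa}{\log m},\qquad
\gamma'=\lim_{m\to\infty}-\frac{\log\kappa'}{\log m}. \tag{1}
$$

Their main theorem concerns the region where $\gamma<1$ or $\gamma'>\gamma-1$. There the loss decays exponentially and the input weights barely change. A companion theorem shows that, when $\gamma>1$ and $\gamma'<\gamma-1$, fitting the data forces a diverging relative change.

In the July 2020 version of their paper, the first theorem takes three lemmas and nine propositions. The proof uses Gaussian maximal bounds, Rademacher complexity, Bernstein's inequality, coupled estimates for the largest weights of the two layers, and the probability that an activation changes sign. The dynamical argument is carried out twice, once for each part of the region.

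In this work we prove that theorem from two short lemmas. Convergence needs only a lower bound on the gradient, so it suffices to control how much the gradient of a neuron can *decrease* when the neuron moves. Although this gradient is discontinuous, its decrease obeys a deterministic Lipschitz bound if the neuron starts away from the kinks of the ReLU. The Lipschitz constant scales with $\kappa'$ as the gradient does, so one argument covers every ratio between the two layers. We also give a compact version of the original proof of the companion theorem.

## 2 Related works

The proof of Luo et al. (2021) follows Du et al. (2019) and E et al. (2020): one bounds the movement of every neuron and deduces that the Gram matrix of the neural tangent kernel (Jacot et al., 2018) is almost constant. Chen et al. (2023) treat smooth activations and keep the division of the linear regime into two parts. Li et al. (2024) treat deep networks with smooth activations in the part where all parameters stay close to initialization.

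The closest earlier simplification is that of Nguyen (2021), who avoids activation patterns by using only the Gram matrix of the output layer. Here that matrix yields a rate of order $m\kappa^2/\kappa'$, which falls short of Theorem 1(b) when $\kappa'$ is large. The full theorem requires the contribution of the input layer as well.

Several of our ingredients are known. The passage from a gradient inequality to exponential decay and finite length goes back to Polyak (1963) and Łojasiewicz (1963). It is applied to NNs by Oymak and Soltanolkotabi (2020) and Chatterjee (2022). The former handle the ReLU, with fixed output weights, by counting sign changes. Singling out neurons with an initial margin is also standard (Du et al., 2019), and a kernel truncated to such neurons appears in Yeganegi et al. (2026, Appendix B). Our contribution is the one-sided inequality of Lemma 1 for both layers together, and the resulting proof that is uniform in $\kappa'$.

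## 3 Rescaling and the normalized model

We use the normalized model of Luo et al. (2021). The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is fixed, with $x_i\in[0,1]^d$, $(x_i)_d=1$ and $y_i\in[0,1]$. If it is random, we condition on it. Vectors carry the Euclidean norm and matrices the operator norm.

Write $q_k=(a_k,w_k)$ for the $k$-th neuron. Let $\theta_a$, $\theta_w$ and $\theta$ collect the output weights, the input weights and all weights. The residuals and the empirical risk are

$$
e_i=\kappa\sum_{k=1}^m a_k\sigma(w_k^\top x_i)-y_i,\qquad R_S(\theta)=\frac{\|e\|^2}{2n},
$$

and the training dynamics is

$$
\dot a_k=-\frac{\kappa}{\kappa' n}\sum_{i=1}^n e_i\,\sigma(w_k^\top x_i),\qquad
\dot w_k=-\frac{\kappa\kappa'}{n}\sum_{i=1}^n e_i\,a_k\,\sigma'(w_k^\top x_i)\,x_i. \tag{2}
$$

A *solution* is a locally absolutely continuous curve on $[0,\infty)$ that satisfies (2) almost everywhere. Each occurrence of $\sigma'(0)$ may be any number in $[0,1]$, depending on $i$, $k$ and $t$. This includes the usual conventions and the subgradient flow. Our results hold for every solution.

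The initial neurons $q_k^0$ are independent $N(0,I_{d+1})$ vectors. When $\gamma\le\frac12$ we use instead, as the original theorem does, the antisymmetrical initialization (ASI) of Zhang et al. (2020). Half of the neurons are then drawn independently, and each $(a,w)$ is paired with $(-a,w)$, so the initial output is zero.

To a neuron $q=(a,w)$ we associate the rescaled neuron $u=(b,w)$, where $b=\kappa'a$. Put $U=(u_1,\dots,u_m)$ and $\rho=\max\{1,\kappa'\}$. Then

$$
\min\{1,\kappa'\}\,\|q\|\le\|u\|\le\rho\,\|q\|. \tag{3}
$$

For $v\in\mathbb R^n$ define

$$
\Phi(u,v)=(g^\top w,\;b\,g),\qquad\text{where}\quad g=\sum_{i=1}^n v_i\,\sigma'(w^\top x_i)\,x_i. \tag{4}
$$

Since $\sigma(z)=z\sigma'(z)$, the dynamics (2) and the chain rule give, for almost every $t$,

$$
\dot u_k=-\frac\kappa n\,\Phi(u_k,e),\qquad
\frac{\mathrm d}{\mathrm dt}R_S=\frac{\kappa}{\kappa'n}\sum_{k=1}^m\Phi(u_k,e)\cdot\dot u_k=-\frac{\|\dot U\|^2}{\kappa'}. \tag{5}
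$$

The kinks do not affect the chain rule. If $z(t)$ is absolutely continuous, then $z$ and $\sigma(z)$ both have derivative zero almost everywhere on $\{z=0\}$.

## 4 Phase diagram

The regimes are distinguished by the relative distance

$$
\mathrm{RD}(\theta_w(t))=\frac{\|\theta_w(t)-\theta_w^0\|}{\|\theta_w^0\|}.
$$

We describe both through one number, which appears in Luo et al. (2021) at the end of the proof for the condensed regime:

$$
\varepsilon=\frac{\min\{1,\kappa'\}}{m\kappa}=\frac{\kappa'}{\rho\,m\kappa},\qquad
\lim_{m\to\infty}\frac{\log\varepsilon}{\log m}=\gamma-1-\max\{0,\gamma'\}. \tag{6}
$$

Thus $\varepsilon\to0$ if $\gamma<1$ or $\gamma'>\gamma-1$, and $\varepsilon\to\infty$ if $\gamma>1$ and $\gamma'<\gamma-1$. Informally, the phase diagram consists of two estimates that hold with high probability.

**Theorem 1\*.** *If $\varepsilon\to0$, the risk decays exponentially and $\sup_t\mathrm{RD}(\theta_w(t))\lesssim\varepsilon$.*

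**Theorem 2\*.** *If $\varepsilon\to\infty$ and training fits the data, then $\sup_t\mathrm{RD}(\theta_w(t))\gtrsim\sqrt\varepsilon$.*

## 5 Theoretical regime characterization

A neuron $q=(a,w)$ determines two positive semidefinite $n\times n$ matrices,

$$
H^{[a]}_{ij}(q)=\sigma(w^\top x_i)\,\sigma(w^\top x_j),\qquad
H^{[w]}_{ij}(q)=a^2\sigma'(w^\top x_i)\,\sigma'(w^\top x_j)\,x_i^\top x_j.
$$

Let $K^{[a]}$ and $K^{[w]}$ be their expectations under $q\sim N(0,I_{d+1})$, with least eigenvalues $\lambda_a$ and $\lambda_w$. The three assumptions below are those of Luo et al. (2021).

**Assumption 1.** $\lambda:=\min\{\lambda_a,\lambda_w\}>0$.

**Assumption 2.** The limits in (1) exist.

**Theorem 1 (linear regime).** *Let Assumptions 1 and 2 hold, with $\gamma<1$ or $\gamma'>\gamma-1$, and with ASI if $\gamma\le\frac12$. Fix $\delta\in(0,1)$ and put $C=2\sqrt{n/\lambda}$. For all sufficiently large $m$, with probability at least $1-\delta$, every solution of (2) satisfies the following for all $t\ge0$.*

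*(a) Change of the parameters:*
$$
\|\theta_w(t)-\theta_w^0\|\le\|\theta(t)-\theta^0\|\le\frac{C}{\sqrt m\,\kappa}.
$$

*(b) Convergence rate:*
$$
R_S(\theta(t))\le\exp\Big(-\frac{m\kappa^2}{n}\Big(\frac{\lambda_a}{\kappa'}+\kappa'\lambda_w\Big)t\Big)R_S(\theta^0)
\le\exp\Big(-\frac{2m\kappa^2\lambda t}{n}\Big)R_S(\theta^0).
$$

*(c) Relative change of $\theta$:*
$$
\frac{\|\theta(t)-\theta^0\|}{\|\theta^0\|}\le C\sqrt{\frac2d}\;\frac1{m\kappa}.
$$

*(d) Relative change of $\theta_w$:*
$$
\mathrm{RD}(\theta_w(t))\le C\sqrt{\frac2d}\;\frac{\min\{1,\kappa'\}}{m\kappa}.
$$

*As $m\to\infty$, the bound in (d) tends to zero, and so does the bound in (c) if $\gamma<1$.*

**Remark 1.** The original bounds in (a), (c) and (d) have an extra factor $\log m$. The original (d) has two cases, $\log m/(m\kappa)$ and $\kappa'\log m/(m\kappa)$, and both follow from the bound above.

The condensed regime requires that training succeed.

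**Assumption 3.** $\max_i y_i\ge\frac12$, and $R_S(\theta(T^*))\le\frac1{32n}$ at some time $T^*>0$.

**Theorem 2 (condensed regime).** *Let Assumption 2 hold with $\gamma>1$ and $\gamma'<\gamma-1$, and fix any $c>0$. With probability at least $1-\exp(-cm(d+1))$, every solution of (2) for which Assumption 3 holds satisfies*

$$
\sup_{t\ge0}\mathrm{RD}(\theta_w(t))\ge\frac{\sqrt\varepsilon}{4d^{1/4}\sqrt{(c+1)(d+1)}}-2.
$$

*The right-hand side tends to infinity with $m$.*

**Remark 2.** The original failure probability is $2\exp(-cm(d+1))$ for one particular absolute constant $c$, so that statement is included.

The proofs are in the appendices. Lemma 1 bounds the decrease of one neuron's gradient, and Lemma 2 shows that the neurons covered by Lemma 1 carry most of the initial kernel. Together they bound the gradient from below on a ball of radius of order $\sqrt m$ around $U^0$. Inside that ball the trajectory has length $O(\varepsilon\sqrt m)$, so it never leaves, which gives Theorem 1. Theorem 2 follows from a conservation law.

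## 6 Conclusions and discussion

In the coordinates $(\kappa'a,w)$, the linear regime follows from a single length estimate. Its two parts differ only in how that estimate converts back to $(a,w)$. Randomness enters only at time zero, through the law of large numbers and one variance computation. Like the original theorems, ours do not address the critical boundary or the concentration of neurons on a few orientations that Luo et al. (2021) observe in experiments.

## Appendix A. Technical lemmas

For $L\ge1$ define the cone

$$
\mathcal C_L=\big\{q=(a,w):\ \|q\|\,\|x_i\|<L\,|w^\top x_i|\ \text{ for all } i\big\}.
$$

As $L\to\infty$, these cones increase to the set where every $w^\top x_i$ is nonzero. This set has full Gaussian measure because $x_i\ne0$.

**Lemma 1 (one-sided Lipschitz bound).** *Let $q\in\mathcal C_L$, and let $u$ be its rescaled neuron. For all $\tilde u\in\mathbb R^{d+1}$, all $v\in\mathbb R^n$ and all choices of $\sigma'(0)$,*

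$$
\|\Phi(u,v)\|\le\|\Phi(\tilde u,v)\|+L\rho\sqrt{nd}\;\|v\|\,\|\tilde u-u\|.
$$

*Proof.* Write $\tilde u=(\tilde b,\tilde w)$, and let $g$ be the vector in (4) for $u$. Then

$$
\Phi(u,v)=Au,\qquad A=\begin{pmatrix}0&g^\top\\ g&0\end{pmatrix},\qquad \|A\|=\|g\|\le\sqrt{nd}\,\|v\|.
$$

If $\tilde w^\top x_i$ has the same strict sign as $w^\top x_i$ for every $i$, then $\Phi(\tilde u,v)=A\tilde u$. The claim follows from the triangle inequality and $L\rho\ge1$.

Otherwise some $i$ satisfies $|w^\top x_i|\le|(\tilde w-w)^\top x_i|\le\|\tilde u-u\|\,\|x_i\|$. By (3) and the definition of the cone, $\|u\|\le\rho\|q\|\le L\rho\,\|\tilde u-u\|$. Hence $\|Au\|$ is bounded by the last term of the claim alone. ∎

Put $\mu=(\lambda_a+\kappa'^2\lambda_w)^{1/2}$, and note that $\mu\ge\rho\sqrt\lambda$.

**Lemma 2 (initialization).** *Let Assumptions 1 and 2 hold, with ASI if $\gamma\le\frac12$. There is an $L\ge1$, depending only on the inputs, such that the following hold with probability tending to one as $m\to\infty$. Here $\mathcal I=\{k:q_k^0\in\mathcal C_L\}$.*

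*(i) $\sum_{k\in\mathcal I}\|\Phi(u_k^0,v)\|^2\ge\frac34\,m\mu^2\|v\|^2$ for all $v\in\mathbb R^n$.*

*(ii) $R_S(\theta^0)\le1$ and $\|\theta_w^0\|^2\ge md/2$.*

*Proof.* Let $H$ be either of $H^{[a]}$ and $H^{[w]}$. Neither depends on $m$, $\kappa$ or $\kappa'$. By dominated convergence, we can fix $L$ so that $\|\mathbb E[\mathbf 1_{\mathcal C_L}H]-\mathbb EH\|\le\lambda/8$ for both. By the law of large numbers, with probability tending to one,

$$
\Big\|\frac1m\sum_{k\in\mathcal I}H(q_k^0)-\mathbb EH\Big\|\le\frac\lambda4\ \text{ for both } H,\qquad\text{and}\qquad\frac1m\|\theta_w^0\|^2\ge\frac d2.
$$

This also holds under ASI: $H$ and $\mathcal C_L$ are invariant under $a\mapsto-a$, so these are averages over $m/2$ independent neurons. The two matrix averages therefore have least eigenvalues at least $\frac34\lambda_a$ and $\frac34\lambda_w$. Part (i) follows because, by (4),

$$
\|\Phi(u,v)\|^2=v^\top\big(H^{[a]}(q)+\kappa'^2H^{[w]}(q)\big)v.
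$$

It remains to bound the risk. Under ASI, $R_S(\theta^0)=\|y\|^2/(2n)\le\frac12$. If $\gamma>\frac12$, the initial output at $x_i$ is centered with variance $m\kappa^2\|x_i\|^2/2\to0$. Hence $R_S(\theta^0)\to\|y\|^2/(2n)\le\frac12$ in probability. ∎

## Appendix B. Proof of Theorem 1

Take $L$ from Lemma 2 and put $r=\sqrt\lambda/(8L\sqrt{nd})$. By (6), $\varepsilon\to0$. Let $m$ be so large that $C\varepsilon<r$ and the event of Lemma 2 has probability at least $1-\delta$. On that event take any solution, write $R(t)=R_S(\theta(t))$, and set

$$
T=\inf\{t\ge0:\ \|U(t)-U^0\|\ge r\sqrt m\}\in(0,\infty].
$$

**Gradient bound.** Apply Lemma 1 to each $k\in\mathcal I$, with $u=u_k^0$, $\tilde u=u_k(t)$ and $v=e(t)$. By (5), the triangle inequality in $\ell^2(\mathcal I)$ and Lemma 2(i), for almost every $t<T$,

$$
\begin{aligned}
\frac n\kappa\|\dot U\|
&\ge\Big(\sum_{k\in\mathcal I}\|\Phi(u_k,e)\|^2\Big)^{1/2}
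\ge\Big(\frac{\sqrt3}{2}\,\mu\sqrt m-L\rho\sqrt{nd}\,\|U-U^0\|\Big)\|e\|\\
&\ge\Big(\frac{\sqrt3}2-\frac18\Big)\mu\sqrt m\,\|e\|\ \ge\ \mu\sqrt{\frac m2}\,\|e\|.
\end{aligned}
$$

The third inequality uses $\|U-U^0\|\le r\sqrt m$ and $\rho\sqrt\lambda\le\mu$. Since $\|e\|=\sqrt{2nR}$, we obtain

$$
\|\dot U\|\ge\nu\sqrt R,\qquad \nu:=\kappa\mu\sqrt{m/n}.
$$

**Length of the trajectory.** By (5), $\dot R=-\|\dot U\|^2/\kappa'$. Hence, for almost every $t<T$ with $R(t)>0$,

$$
\dot R\le-\frac{\nu^2}{\kappa'}R,\qquad
\|\dot U\|\le\frac{\|\dot U\|^2}{\nu\sqrt R}=-\frac{2\kappa'}{\nu}\,\frac{\mathrm d}{\mathrm dt}\sqrt R. \tag{7}
$$

If $R$ reaches zero, it stays zero and $U$ stops moving. Integrating the second inequality and using $R(0)\le1$, we get for all $t<T$

$$
\|U(t)-U^0\|\le\frac{2\kappa'}{\nu}\le\frac{2\kappa'\sqrt n}{\kappa\rho\sqrt{\lambda m}}=C\varepsilon\sqrt m. \tag{8}
$$

Because $C\varepsilon<r$, continuity rules out a finite $T$. So (7) and (8) hold along the whole trajectory.

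**The four statements.** Part (a) follows from (8) and (3). Part (b) follows by integrating the first inequality in (7), since

$$
\frac{\nu^2}{\kappa'}=\frac{m\kappa^2}{n}\Big(\frac{\lambda_a}{\kappa'}+\kappa'\lambda_w\Big)\ge\frac{2m\kappa^2\lambda}{n}.
$$

For (c), divide (a) by $\|\theta^0\|\ge\|\theta_w^0\|\ge\sqrt{md/2}$. For (d), note that $\|\theta_w(t)-\theta_w^0\|\le\|U(t)-U^0\|$ and divide (8) by $\|\theta_w^0\|$. ∎

**Remark 3.** The theorem does not need an explicit $L$, but one is available. For a standard Gaussian $q$ and $L\ge2$, the $i$-th condition in $\mathcal C_L$ fails with probability $\mathbb P(|Z|\le\chi_d/\sqrt{L^2-1})\le\sqrt d/L$, where $Z\sim N(0,1)$ is independent of the chi variable $\chi_d$. Moreover $\|H(q)\|\le nd\|q\|^2$, and $\|q\|$ is independent of the event $q\in\mathcal C_L$. Hence $L=8n^2d^{3/2}(d+1)/\lambda$ works in Lemma 2. The condition $C\varepsilon<r$ then reads $\varepsilon<\lambda^2/(128\,n^3d^2(d+1))$.

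## Appendix C. Proof of Theorem 2

This is the argument of Luo et al. (2021), written for whole layers. It rests on the conservation law for homogeneous networks (see also Du et al., 2018).

By (4) and (5), $b_k\dot b_k=w_k^\top\dot w_k$ almost everywhere. Therefore $\kappa'^2\|\theta_a\|^2-\|\theta_w\|^2$ is constant in time. Put $N=\|\theta^0\|$ and $D=\|\theta_w(T^*)-\theta_w^0\|$. At time $T^*$,

$$
\|\theta_w\|\le N+D,\qquad
\|\theta_a\|\le\|\theta_a^0\|+\frac{\|\theta_w\|}{\kappa'}\le\frac{2N+D}{\min\{1,\kappa'\}}.
$$

Assumption 3 gives $\|e(T^*)\|\le\frac14$ and an index $i$ with $y_i\ge\frac12$. By the Cauchy–Schwarz inequality, at time $T^*$,

$$
\frac14\le\kappa\sum_{k=1}^m a_k\sigma(w_k^\top x_i)\le\kappa\sqrt d\,\|\theta_a\|\,\|\theta_w\|\le\frac{\sqrt d\,(2N+D)^2}{m\varepsilon}.
$$

Consequently

$$
\mathrm{RD}(\theta_w(T^*))\ge\frac DN\ge\frac{\sqrt{m\varepsilon}}{2d^{1/4}N}-2. \tag{9}
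$$

Finally, $\mathbb E\exp(N^2/4)=2^{m(d+1)/2}$. By Markov's inequality, $N^2\le4(c+1)m(d+1)$ with probability at least $1-\exp(-cm(d+1))$. Substituting this in (9) gives the stated bound, which diverges by (6). ∎
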